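# The Blackwell Prediction Algorithm for Two or More Categories: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary sequence with finitely many possible values is revealed term by term, and each term has to be guessed beforehand. Under Blackwell's algorithm the success rate almost surely catches up with the relative frequency of the most common value. Lerche and Sarkar (1994) treated two and three categories, and Lerche (2011) any finite number. We prove these results by a single count. The observations are stacked as blocks, and the algorithm draws uniformly from the blocks above a rising water line. Their total height grows on average by at most one per step, and convergence follows. No projection onto the target set, martingale limit theorem or concentration inequality is needed. Section 1 gives the proof for 0-1 sequences. Section 2 shows that it covers any finite number of categories, with a mean square bound independent of that number. Section 3 compares it with earlier proofs.

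## 1 The Algorithm for Two Categories

Fix a sequence $x_1,x_2,\ldots$ of zeros and ones. Write $p_n$ for the randomized guess of $x_n$, and put $e_n=1$ if the guess is right and $e_n=0$ otherwise. Among the first $n$ steps, let $C_n=e_1+\cdots+e_n$ count the right guesses and let $N_n(j)$ count the occurrences of category $j$. By $\mathcal F_n$ we mean the history of these steps, guesses included. Following Lerche and Sarkar (1994), put

$$\mu_n=(\bar x_n,\bar e_n)=\Big(\frac{N_n(1)}n,\frac{C_n}n\Big).$$

The diagonals divide the unit square into four closed triangles: $D_1$ on the left, $D_2$ on the right, $D_3$ at the bottom, and the target

$$S=\{(x,y)\in[0,1]^2 : y\ge\max(x,1-x)\}$$

at the top. If $\mu_n\notin S$, the Blackwell algorithm guesses "1" with probability $0$ in $D_1$, with probability $1$ in $D_2$, and with probability $w_n$ in $D_3$. Here $w_n$ is chosen to make $(w_n,0)$, $\mu_n$ and $(\frac12,\frac12)$ collinear. At the first step, and whenever $\mu_n\in S$, we allow any guess. Euclidean distance is written $d$.

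**Theorem 1** *For every infinite 0-1 sequence, the Blackwell algorithm satisfies $E\,d(\mu_n,S)^2\le 2/n$ for all $n\ge1$, and $d(\mu_n,S)\to0$ almost surely.*

Think of each observation as a unit block, placed on top of the stack for its category. The stacks stand in water of depth $C_n$, so each right guess raises the water by one unit. The *height* of the $k$th block of a stack is $(k-C_n)^+$, and a block is *dry* if its height is positive. See Fig. 1.

```
          [3]
          [2]
          [1]       [1]
     ~~~~~~~~~~~~~~~~~~~~~~~   water line, C_n = 2
          [0]       [0]
          [0]       [0]
        stack 0   stack 1
```

**Fig. 1.** Eight observations and two right guesses. Each block shows its height.

Let

$$a_n(j)=(N_n(j)-C_n)^+,\qquad A_n=\sum_j a_n(j),\qquad M_n=\max_j a_n(j).$$

Thus $a_n(j)$ blocks are dry in stack $j$, and $A_n$ are dry in all. We have $A_n=0$ exactly when $\mu_n\in S$. Adding $M_n/n$ to the last coordinate of $\mu_n$ gives a point of $S$, so

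$$d(\mu_n,S)\le M_n/n. \tag{1}$$

In this picture the algorithm reads: *draw a dry block uniformly at random, if there is one, and guess its category.* That is,

$$P(p_{n+1}=j\mid\mathcal F_n)=a_n(j)/A_n\qquad\text{if }A_n>0. \tag{2}$$

Indeed, $a_n(1)=0$ in $D_1$ and $a_n(0)=0$ in $D_2$, while in $D_3\setminus S$ collinearity gives $w_n=(\bar x_n-\bar e_n)/(1-2\bar e_n)=a_n(1)/A_n$.

*Proof of Theorem 1.* Let $H_n$ be the sum of the heights of all blocks after $n$ steps, with $H_0=0$. Carry out step $n+1$ by first placing the new block and then adjusting the water. The new block arrives at height at most $a_n(x_{n+1})+1$. If the guess was right, each of the $A_n$ previously dry blocks then loses one unit of height, and no block gains any. Hence

$$H_{n+1}\le H_n+1+a_n(x_{n+1})-A_ne_{n+1}. \tag{3}$$

By (2),

$$E(A_ne_{n+1}\mid\mathcal F_n)=a_n(x_{n+1}), \tag{4}$$

both sides being zero if $A_n=0$. So $EH_{n+1}\le EH_n+1$, and $EH_n\le n$. The tallest stack alone contributes $1+2+\cdots+M_n\ge M_n^2/2$ to $H_n$. Therefore

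$$EM_n^2\le 2n. \tag{5}$$

By (5), the series $\sum_k (M_{k^2}/k^2)^2$ has expectation at most $\sum_k2/k^2<\infty$. It is thus almost surely finite, and its terms tend to zero. Since $M_n$ grows by at most one per step, for $k^2\le n<(k+1)^2$ we get

$$\frac{M_n}{n}\le\frac{M_{k^2}+2k}{k^2}\longrightarrow0\quad\text{almost surely.} \tag{6}$$

In view of (1), the two assertions follow from (5) and (6). ∎

## 2 The Algorithm for Three or More Categories

Now let the sequence take values in $\{0,\ldots,m-1\}$, where $m\ge2$. Let $\bar x_n$ be the vector of the frequencies $N_n(j)/n$, which lies in the unit simplex $\Sigma_{m-1}\subset\mathbb R^m$. Then $\mu_n=(\bar x_n,\bar e_n)$ moves in the prism $\Sigma_{m-1}\times[0,1]$, and the target is

$$S'=\{(q,y)\in\Sigma_{m-1}\times[0,1] : y\ge\max_j q_j\}.$$

We use $m$ stacks and guess by (2), with any guess allowed when no block is dry. As we check below, this is the generalized Blackwell algorithm of Lerche and Sarkar (1994) and Lerche (2011).

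**Theorem 2** *For every $m\ge2$ and every infinite sequence with values in $\{0,\ldots,m-1\}$, the generalized Blackwell algorithm satisfies $E\,d(\mu_n,S')^2\le2/n$ for all $n\ge1$, and $d(\mu_n,S')\to0$ almost surely.*

*Proof.* Inequality (1) holds for $S'$ for the same reason as for $S$, and the number of stacks played no part in (3)–(6). ∎

The case $m=3$ contains Theorem 2 of Lerche and Sarkar. Their algorithm is described geometrically, so we now verify that it is (2). This identification is not used in the convergence proof.

The hyperplanes $q_j=y$ cut the prism into pieces and meet at $c=(\frac1m,\ldots,\frac1m,\frac1m)$. Let $u_j$ be the $j$th unit vector of $\mathbb R^m$, and let $b_j=(u_j,0)$ be the corresponding bottom corner. For $\mu_n=(q,y)\notin S'$, let $I=\{j:q_j\ge y\}$ list the cuts on or below which $\mu_n$ lies. The geometric rule guesses with the probability vector $\pi$ for which $(\pi,0)$ lies in both of the affine hulls

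$$\operatorname{aff}\big(\{c,\mu_n\}\cup\{b_j:j\notin I\}\big)\qquad\text{and}\qquad\operatorname{aff}\{b_j:j\in I\}. \tag{7}$$

This is the construction of Lerche (2011, Definition 2.1), who states it in an affine image of the prism. For $m=3$ it gives the rules of the 1994 paper:

- If $|I|=1$, the guess is deterministic.
- If $|I|=3$, the point $c$ is projected through $\mu_n$ onto the base.
- If $|I|=2$, the guess is randomized between the two categories in $I$. The 1994 paper leaves these probabilities implicit, and (7) supplies them.

To compute $\pi$, apply the map $(q,y)\mapsto(q_j-y)_j$, an affine bijection from $\{(q,y):\sum_jq_j=1\}$ onto $\mathbb R^m$. It sends $c$ to $0$, $b_j$ to $u_j$, $(\pi,0)$ to $\pi$, and $\mu_n$ to the vector $r$ with $r_j=(N_n(j)-C_n)/n$. The first hull becomes the set of vectors that agree on $I$ with a multiple of $r$. The second becomes the set of vectors that vanish off $I$ and have coordinate sum one. Since $I=\{j:r_j\ge0\}$ and some $r_j$ is positive, their only common point is given by

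$$\pi_j=\frac{r_j^+}{\sum_i r_i^+}=\frac{a_n(j)}{A_n}.$$

This is (2).

The same proof covers two further situations. First, $x_{n+1}$ may be random and may depend on earlier guesses, provided that $x_{n+1}$ and $p_{n+1}$ are conditionally independent given $\mathcal F_n$. One then conditions on $x_{n+1}$ as well in (4). Second, rule (2) makes sense for countably many categories, because only $n$ blocks are present at time $n$. Conclusions (5) and (6) hold there unchanged.

## 3 Connection with Earlier Proofs

For two categories, Lerche and Sarkar (1994) derive a recursion for $d(\mu_n,S)^2$ by treating the regions of the square separately. They then apply the convergence theorem of Robbins and Siegmund (1971). For three categories they stretch the prism to obtain orthogonality, and indicate how to conclude from that theorem or from the approachability theorem of Blackwell (1956). Lerche (2011) carries out the latter route for all $m$, computing nearest points of the target and verifying Blackwell's condition in a series of lemmas. The proof in Sect. 1 needs none of these steps.

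The closest earlier argument, and the shortest known to us, comes from game theory. Rule (2) is the *regret matching* of Hart and Mas-Colell (2000, 2001), with payoff one for a right guess. Its standard analysis uses $\Phi_n=\sum_ja_n(j)^2$; see Cesa-Bianchi and Lugosi (2006), or Soleymani and Piliouras (2026, Sect. 3.1) for a recent brief account. One applies the inequality

$$((z+h)^+)^2\le (z^+)^2+2z^+h+h^2$$

to each coordinate of the regret vector, shows that the cross terms cancel in the mean, and estimates the sum of the remainders. Almost sure convergence is then usually obtained from a martingale theorem or a concentration inequality.

Our proof is indebted to that argument. We have $H_n=\frac12(\Phi_n+A_n)$, and (4) is the form that Blackwell's orthogonality takes here. Summing the heights of stacked items is also a familiar device, as in the potential of Rosenthal (1973). The passage through the squares in (6) comes from Rajchman's (1932) proof of the strong law, and could be used with $\Phi_n$ too.

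What we believe to be new is the count (3), in which the blocks that the algorithm draws from are the same blocks that lose height after a success. The change of the potential can then be read off directly, with no square to expand and no remainder to estimate.

The difference also shows in the bound. For $\Phi_n$ the remainders add up to $1$ after a wrong guess and to $m-1$ after a right one, which gives $EM_n^2\le(m-1)n$. No one-step bound for $\Phi_n$ by a constant can be free of $m$. To see this, suppose that stack $0$ has $m-1$ dry blocks, every other stack has one, and $x_{n+1}=0$. Then $\Phi_n$ rises by $2m-1$ or falls by $m-1$ with equal probability, a mean increase of $m/2$. The mean increase of $H_n$ never exceeds one.

Our constant improves on $m-1$ only for $m\ge4$, so for two and three categories the gain lies in the proof alone. Bounds of order $\sqrt n$ that are free of $m$ were already known for the expected regret of a different algorithm, mirror descent; see Kwon and Perchet (2016).
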